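# One Swap at a Time: A Short Proof of the Könemann–Ravi Bound for Degree-Bounded Minimum Spanning Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the bicriteria approximation theorem of Könemann and Ravi for the *degree-bounded minimum spanning tree* problem. The input is an $n$-node graph with nonnegative rational edge costs that has a spanning tree of maximum degree at most $B$, where $B\ge2$. Let $\mathtt{opt}$ be the least cost of such a tree. For any fixed rationals $\nu>b>1$, we find in polynomial time a spanning tree of maximum degree at most $\nu B+\log_b n$ and cost at most $\mathtt{opt}/\min\{1,\nu-b\}$. This implies their theorem for all values of its parameters. The algorithm starts from a minimum spanning tree and repeatedly makes the best single edge swap under a growing degree penalty. The analysis consists of one invariant, and the only outside result it uses is Hall's marriage theorem.

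## 1. INTRODUCTION

### 1.1 Motivation and formulation

A node of a broadcast tree forwards a copy of each message to each of its children. A good tree should therefore be cheap and should also have small degrees. The *degree-bounded minimum spanning tree* problem (BMST) treats the second goal as a constraint.

An instance consists of an undirected graph $G=(V,E)$ on $n$ nodes, nonnegative edge costs $c$ and an integer $B\ge2$. We write $\delta_T(v)$ for the degree of $v$ in a tree $T$, and $\Delta(T)$ for the maximum degree of $T$. The optimum is

$$\mathtt{opt}=\min\{c(T): T\text{ is a spanning tree of }G,\ \Delta(T)\le B\}.$$

Throughout, the instance is assumed to be feasible, and $T^*$ denotes an optimum tree. Costs are rational and given in binary. After clearing denominators, we may take them to be integers.

### 1.2 Previous work and our result

Ravi et al. [14] approximated both cost and degree within logarithmic factors. Könemann and Ravi [11] then proved the following theorem.

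THEOREM 1. *[11] Fix constants $\nu>b>1$. There is a polynomial-time algorithm that, given a feasible BMST instance and any $\omega>0$ with $\nu>(1+\omega)b$, finds a spanning tree $T$ with*

1. *$\Delta(T)\le\nu B+\log_b n$, and*
2. *$c(T)<(1+1/\omega)\,\mathtt{opt}$.*

When $\mathtt{opt}=0$ no tree satisfies the strict inequality, and item 2 is to be read as $c(T)=0$.

The proof in [11] computes optimum Lagrangean multipliers and runs the local search of Fürer and Raghavachari [8] and Fischer [6] on the modified costs. It bounds the degree by perturbing a dual solution of the partition formulation for spanning trees. A later algorithm of the same authors [12] avoids solving a linear program by alternating Kruskal's algorithm with updates of the multipliers. Chaudhuri et al. [3] used augmenting paths to obtain cost at most $\mathtt{opt}$ and degree at most $bB+2(b+1)\log_b n$.

Goemans [9] reached cost at most $\mathtt{opt}$ with degree $B+2$, and Singh and Lau [15] improved the degree to $B+1$. The latter result is much stronger than Theorem 1. With the counting argument of Bansal, Khandekar and Nagarajan [1], it also gives the simplest earlier proof of Theorem 1 that we know. That proof computes extreme points of a linear program with exponentially many constraints, uncrosses the tight constraints into a laminar family, and counts tokens over this family to find a degree constraint that can be dropped. Another route to degree $O(B+\log n)$ solves the linear program, decomposes the solution into trees, and applies swap rounding and a concentration bound [4; 5].

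Our contribution is a proof that needs no linear program, duality, uncrossing or rounding scheme. It gives a somewhat better cost bound than Theorem 1.

THEOREM 2. *Fix rational constants $\nu>b>1$ and let $\alpha=\min\{1,\nu-b\}$. There is a deterministic polynomial-time algorithm that, given a feasible BMST instance, finds a spanning tree $T$ with*

1. *$\Delta(T)\le\nu B+\log_b n$, and*
2. *$c(T)\le\mathtt{opt}/\alpha$.*

For example, $b=2$ and $\nu=3$ give degree at most $3B+\log_2 n$ and cost at most $\mathtt{opt}$.

### 1.3 Technique: Averaging over swaps

We measure the degrees of a tree by the potential

$$\Phi(T)=\sum_{v\in V}b^{\delta_T(v)}.$$

Imagine replacing a random edge of $T$ by a suitable partner from $T^*$. On average, the cost moves towards $\mathtt{opt}$. A node $v$ loses edges at rate $\delta_T(v)$ and gains them at rate at most $B$, so $\Phi$ falls on average whenever $\Delta(T)$ is large. We do not know $T^*$, but for any weight $\mu$ the swap that minimizes $c+\mu\Phi$ is at least as good as the random one. This lets us increase $\mu$ geometrically while $c+\mu\Phi$ stays bounded, which cannot go on for long.

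The ingredients are familiar. The partners come from Brualdi's exchange theorem [2], and summing over such exchanges is a standard way to analyze local search in matroids (see [7]). An exponential degree potential bounds the number of steps in [8; 11], and exponential penalties are the basis of fractional packing algorithms [13]. Matching a random process that samples from an unknown optimum is the idea behind Young's oblivious rounding [16]. We are not aware of an earlier proof that combines these ingredients as we do.

Section 2 computes the effect of an average swap, and Section 3 states the algorithm. Section 4 completes the proofs of both theorems.

## 2. EDGE SWAPS IN SPANNING TREES

From now on $\nu$, $b$ and $\alpha$ are as in Theorem 2. We put

$$r=n-1\qquad\text{and}\qquad\eta=\min\{1/b,\ 1-1/b\}.$$

We assume $n\ge8$, since smaller instances can be solved exactly by enumeration.

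### 2.1 Swapping towards an optimum tree

DEFINITION 1. *A* neighbor *of a spanning tree $T$ is a spanning tree of the form $T-e+f$ with $e\in T$ and $f\in E$. The choice $f=e$ is allowed.*

Hall's theorem [10] says that a finite family of sets has distinct representatives if, for every $k$, any $k$ of the sets together contain at least $k$ elements. It yields the exchange property that we need.

PROPOSITION 1. *[2] For every spanning tree $T$ there is a bijection $\pi:T\to T^*$ such that $T_e:=T-e+\pi(e)$ is a spanning tree for each $e\in T$.*

**Proof:** For $e\in T$, let $N(e)$ be the set of edges of $T^*$ that join the two components of $T-e$. Let $S\subseteq T$. The forest $T-S$ has $|S|+1$ components, so at least $|S|$ edges of $T^*$ join different components. The path in $T$ between the ends of such an edge contains some $e\in S$, and the edge then lies in $N(e)$. Hall's theorem gives distinct representatives $\pi(e)\in N(e)$. Since $|T|=|T^*|$, the map $\pi$ is a bijection. ■

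### 2.2 The effect of an average swap

The $r$ swaps $T\mapsto T_e$ remove each edge of $T$ once and insert each edge of $T^*$ once. Hence

$$\frac1r\sum_{e\in T}c(T_e)=\Bigl(1-\frac1r\Bigr)c(T)+\frac{\mathtt{opt}}{r}.\tag{1}$$

The same count controls the potential.

LEMMA 1. *If $\Delta(T)>\nu B+\log_b n$, then*

$$\frac1r\sum_{e\in T}\Phi(T_e)\le\Bigl(1-\frac{\alpha+\eta}{r}\Bigr)\Phi(T).$$

**Proof:** Write $d_v=\delta_T(v)$. Removing $e$ from $T$ lowers the term of each end $v$ of $e$ by $(1-1/b)\,b^{d_v}$. Inserting $\pi(e)$ afterwards raises the term of each end $v$ of $\pi(e)$ by at most $(b-1)\,b^{d_v}$. A node $v$ is an end of $d_v$ edges of $T$ and of at most $B$ edges of $T^*$. Therefore

$$\sum_{e\in T}\bigl(\Phi(T)-\Phi(T_e)\bigr)\ \ge\ \Bigl(1-\frac1b\Bigr)\sum_{v\in V}(d_v-bB)\,b^{d_v}.\tag{2}$$

Let $t_v=b^{\,d_v-\nu B}$. Every $t>0$ satisfies $t(\ln t-1)\ge-1$. A node $u$ of maximum degree has $t_u>n\ge8$, so $\ln t_u>2$ and $t_u(\ln t_u-1)>n$. It follows that $\sum_v t_v(\ln t_v-1)\ge0$, which is the first inequality in

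$$\sum_{v\in V}(d_v-\nu B)\,b^{d_v}\ \ge\ \frac{\Phi(T)}{\ln b}\ \ge\ \frac{\Phi(T)}{b-1}.$$

Since $\nu B-bB\ge2\alpha$, the right side of (2) is thus at least $\Phi(T)$ times

$$\Bigl(1-\frac1b\Bigr)\Bigl(2\alpha+\frac1{b-1}\Bigr)=\alpha+\alpha\Bigl(1-\frac1b\Bigr)+(1-\alpha)\frac1b\ \ge\ \alpha+\eta.$$

Dividing (2) by $r$ gives the lemma. ■

## 3. THE BMST-ALGORITHM

The algorithm maintains a spanning tree $T$ and a penalty weight $\mu$. The initial weight is small enough that $\mu\Phi(T)\le1/2$ for every spanning tree $T$.

**Algorithm 1** Edge swaps under a growing penalty

> 1: $T\leftarrow$ a minimum-cost spanning tree of $G$, and $\mu\leftarrow1/(2nb^n)$
>
> 2: **while** $\Delta(T)>\nu B+\log_b n$ **do**
>
> 3: $\qquad\mu\leftarrow(1+\eta/r)\,\mu$
>
> 4: $\qquad T\leftarrow$ a neighbor $T'$ of $T$ that minimizes $c(T')+\mu\Phi(T')$
>
> 5: **return** $T^a\leftarrow T$

## 4. ANALYSIS

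We first prove an invariant that bounds the cost of $T^a$. We then show that the same invariant forces the loop to stop, which gives the degree bound.

### 4.1 The cost of $T^a$

Let $K=\max\{\mathtt{opt}/\alpha,\ \mathtt{opt}+1/2\}$.

LEMMA 2. *Whenever line 2 is reached, $c(T)+\mu\Phi(T)\le K$.*

**Proof:** Initially $c(T)\le\mathtt{opt}$ and $\mu\Phi(T)\le1/2$. Suppose that the claim holds for $(T,\mu)$ and that the loop is entered. Let $\mu'=(1+\eta/r)\mu$ be the new weight. From (1), together with $c(T)\ge0$, $\alpha\le1$ and $\mathtt{opt}\le\alpha K$, we get

$$\frac1r\sum_{e\in T}c(T_e)\le\Bigl(1-\frac\alpha r\Bigr)c(T)+\frac\alpha rK.$$

From Lemma 1 we get

$$\frac1r\sum_{e\in T}\mu'\Phi(T_e)\le\Bigl(1+\frac\eta r\Bigr)\Bigl(1-\frac{\alpha+\eta}r\Bigr)\mu\Phi(T)\le\Bigl(1-\frac\alpha r\Bigr)\mu\Phi(T).$$

Adding the two bounds, the average of $c+\mu'\Phi$ over the neighbors $T_e$ is at most $(1-\alpha/r)K+(\alpha/r)K=K$. The neighbor chosen in line 4 does at least as well as this average. ■

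In particular, $c(T^a)\le K$. If $K=\mathtt{opt}+1/2$, then $c(T^a)\le\mathtt{opt}$ because costs are integers. In either case $c(T^a)\le\mathtt{opt}/\alpha$.

### 4.2 The maximum degree of $T^a$ and the running time

LEMMA 3. *Algorithm 1 stops in polynomial time, and $\Delta(T^a)\le\nu B+\log_b n$.*

**Proof:** Since $\Phi\ge1$ and $c\ge0$, Lemma 2 gives $\mu\le K$. So if $k$ iterations have been completed, then

$$(1+\eta/r)^k\le2nb^nK.$$

As $K\le c(E)/\alpha+1$ and $b,\nu$ are fixed, we have $k=O\bigl(n^2+n\log(c(E)+2)\bigr)$.

An iteration examines at most $n|E|$ trees. All numbers involved are rationals of polynomial length, since $\mu$ gains $O(\log n)$ bits per iteration. The test in line 2 is also exact: for $\nu=p/q$, it reads $b^{\,q\Delta(T)-pB}>n^q$, and we may assume $B\le n$. The degree bound is the condition on which the loop ends. ■

This proves Theorem 2.

**Proof of Theorem 1:** Choose rationals $b',\nu'$ with $b\le b'<\nu'\le\nu$ and $\nu'-b'\ge(\nu-b)/b$. This is possible because $b>1$. The hypothesis $\nu>(1+\omega)b$ gives $\nu'-b'>\omega$. Applied to $b'$ and $\nu'$, Theorem 2 returns a tree with

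$$\Delta(T)\le\nu'B+\log_{b'}n\le\nu B+\log_b n\qquad\text{and}\qquad c(T)\le\max\{1,1/\omega\}\,\mathtt{opt}.$$

Finally, $\max\{1,1/\omega\}<1+1/\omega$. ■

## 5. CONCLUSIONS

### 5.1 Summary and remarks

The Könemann–Ravi theorem follows from comparing the best edge swap with an average swap towards an optimum tree. A single invariant bounds both the cost and the number of iterations, and no estimate of $\mathtt{opt}$ is needed.

The parameters $B$ and $\nu$ enter Algorithm 1 only through its stopping rule. For a fixed $b$ and a fixed way of breaking ties, one sequence of trees therefore serves all feasible degree bounds: for each bound, we take the first tree that passes its test. Feasibility need not be known in advance either. By the proof of Lemma 3, a weight $\mu>c(E)/\alpha+1$ shows that no spanning tree has maximum degree at most $B$.

### 5.2 Extensions and open questions

Our argument does not recover the additive guarantee of Singh and Lau [15]. The term $\log_b n$ arises in Lemma 1, where one node has to outweigh all the others. Can a comparably simple search over longer sequences of swaps remove it? It would also be interesting to treat Steiner trees in this way. There Proposition 1 has no direct analogue, because a deleted edge may have to be replaced by a path.
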